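# Input-to-State Safety of Homogeneous Systems on Cones and Admissible Degrees of Nonovershooting Stabilizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A criterion of Input-to-State Safety (ISSf) on an invariant cone is obtained for globally asymptotically stable homogeneous systems. The system and the constraints are assumed smooth away from the origin, with independent gradients of the active constraints. The criterion bounds a transverse Lyapunov exponent and the orders of contact of unperturbed trajectories with the boundary. It is sufficient, and it is also necessary if the perturbation of least weight acts transversally to the boundary. For the nonovershooting stabilizer of Polyakov and Krstic of degree $\mu\in(-1,0)$, under a Metzler sign condition and with barriers of degree one, ISSf is shown to be equivalent to the inequalities $|\mu|\ell_i\le\rho_i$. Here $\rho_i$ are the relative degrees of the constraints and $\ell_i$ are distances in the graph of the closed-loop Metzler matrix. An earlier ISSf claim for this stabilizer is thereby corrected.

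## 1. Introduction

A nonovershooting controller steers a system to a set-point on the boundary of a safe set [10]. Perturbations can then cause a violation of the constraints. Input-to-State Safety (ISSf) asks for a bound on this violation that depends on the size of the perturbation but not on the safe initial state [8]. The property is usually certified by barrier functions. See [9], [5] for control design and [20] for interconnections.

Robust stability of a homogeneous system needs no separate certificate, since asymptotic stability implies Input-to-State Stability (ISS) [18], [7], [3]. A negative homogeneity degree also gives convergence in finite time [4]. Homogeneous nonovershooting controllers have been designed for integrator chains [15], multi-input plants [16] and multi-agent systems [11].

The closest work is that of Polyakov and Krstic [16], who studied ISSf on homogeneous cones. They showed that the ISSf gain can be taken homogeneous, and that robust invariance of a shifted cone is sufficient for ISSf. They also stated that their stabilizer is ISSf for all negative degrees close to zero.

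This paper asks *how negative the degree of a nonovershooting stabilizer can be before ISSf is lost*. The effective gain of a feedback of degree $\mu<0$ vanishes at infinity. Far from the origin, a perturbation is therefore opposed only by the drift of unperturbed trajectories into the cone. If the first nonzero derivative of a barrier of degree one has order $\ell$, then this derivative is homogeneous of degree $1+\ell\mu$. This suggests a threshold at $\mu=-1/\ell$.

The contributions are the following:

- An ISSf criterion in terms of the unperturbed system is proved for smooth, globally stable homogeneous systems on cones with independent active constraints. It is exact under a transversality assumption (Theorem 4.5).
- Under a Metzler sign condition, the degrees $\mu\in(-1,0)$ for which the stabilizer of [16] is ISSf are determined. Transversality is not needed here (Theorem 5.1).
- Under the same condition, the sharp bound $|\mu|\le1/(n-1)$ is found for single-input plants. For a class of cones, ISSf is restored by an arbitrarily small change of the gain (Corollaries 5.2 and 5.3).
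- The sufficient condition of [16] is shown not to be necessary, and the statement about degrees close to zero is shown to fail in general (Section 6).

To our knowledge, no necessary and sufficient test of ISSf in terms of the unperturbed homogeneous system was available. Transverse exponents are a known tool for invariant submanifolds and faces [1], [19]. Here they are compared with the weight of the perturbation, and the critical case is included.

Section 2 states the problem and Section 3 collects preliminaries. General systems are treated in Section 4 and the stabilizer in Section 5. Examples and conclusions follow. All references to [16] concern its arXiv version.

*Notation.* $\partial\phi$ is the derivative of $\phi$; $L_g$ is the Lie derivative along $g$; $\mathbf 1=(1,\dots,1)^\top$; $e_i$ is the $i$-th basis vector; $|\cdot|$ and $|\cdot|_\infty$ are the Euclidean and maximum norms. Vector inequalities are componentwise. A matrix is Metzler if its off-diagonal entries are nonnegative. $\mathcal K$ is the class of continuous strictly increasing functions on $[0,\infty)$ vanishing at zero. The letters $c,C$ denote positive constants that may change from line to line and do not depend on the solution considered.

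## 2. Problem Statement

Consider the system and the safe set
$$\dot x=f(x,q),\qquad \Omega=\{x\in\mathbb R^n:\phi_i(x)\ge0,\ i=1,\dots,p\},\tag{2.1}$$
where $f$ is continuous and $q\in L^\infty$. Put $g=f(\cdot,0)$ and $J(x)=\{i:\phi_i(x)=0\}$. Solutions need not be unique.

**Definition 2.1** ([8], [16]). The barrier $\phi_i$ is *ISSf* if there is $\chi_i\in\mathcal K$ such that
$$\phi_i(x(t))\ge-\chi_i\big(\|q\|_{L^\infty(0,t)}\big),\qquad t\ge0,$$
for every $q$ and every solution with $x(0)\in\Omega$. The system is *ISSf on $\Omega$* if all its barriers are ISSf.

Recall that $\mathbf d(s)=e^{sG}$ is a linear dilation if $-G$ is Hurwitz [14].

**Assumption 1.** For some linear dilations $\mathbf d(s)=e^{sG}$, $\tilde{\mathbf d}(s)=e^{s\tilde G}$ and numbers $\mu\in\mathbb R$, $\nu_i>0$,
$$f(\mathbf d(s)x,\tilde{\mathbf d}(s)q)=e^{\mu s}\mathbf d(s)f(x,q),\qquad \phi_i(\mathbf d(s)x)=e^{\nu_is}\phi_i(x).$$
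The matrix $\tilde G$ is diagonalizable over $\mathbb R$. The map $f$ is $C^\infty$ near each point $(x,0)$ with $x\ne0$. The functions $\phi_i$ are continuous, and $C^\infty$ for $x\neq0$.

We choose coordinates in which $\tilde G=\operatorname{diag}(w_j)$. The *least weight* is $w=\min_jw_j>0$, and $Q=\ker(\tilde G-wI)$ is its eigenspace.

**Assumption 2.** The origin of $\dot x=g(x)$ is globally asymptotically stable, and the cone $\Omega\ne\{0\}$ is positively invariant for this system. For every $x\in\Omega\setminus\{0\}$, the gradients $\partial\phi_j(x)$, $j\in J(x)$, are linearly independent.

The next assumption is used only for necessity in Section 4.

**Assumption 3** (transversality). For every $x\in\Omega\setminus\{0\}$ there is $b\in Q$ such that $\partial\phi_j(x)\,\partial_qf(x,0)\,b>0$ for all $j\in J(x)$.

The first aim is to decide ISSf from the unperturbed system and the weight $w$. The second is to find the degrees for which the stabilizer of [16] is ISSf.

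## 3. Homogeneous Systems in Polar Coordinates

Assumptions 1 and 2 are in force in Sections 3 and 4.

### 3.1. Reduction to a sphere

By the Zubov–Rosier theorem [17], [4], [14], there is a continuous positive definite function $V$ with $V(\mathbf d(s)x)=e^sV(x)$ that is smooth and satisfies $L_gV<0$ for $x\ne0$. Fix such a function. Since $\partial V(x)Gx=V(x)$, the set $S=\{V=1\}$ is a compact smooth hypersurface. Put $X=\Omega\cap S$ and
$$\gamma(x,q)=-\frac{\partial V(x)f(x,q)}{V(x)},\qquad Z(x,q)=\frac{f(x,q)}{\gamma(x,q)}+Gx .$$
Near $S\times\{0\}$ the function $\gamma$ is positive, $Z$ is smooth, and $\partial V(x)Z(x,q)\equiv0$.

Let $s=-\ln V(x)$ and $z=\mathbf d(s)x\in S$, so that large states correspond to $s\to-\infty$. Homogeneity gives $\dot s=e^{-\mu s}\gamma(z,\tilde{\mathbf d}(s)q)$. If $|q|\le1$ and $s\le0$, then $|\tilde{\mathbf d}(s)q|\le e^{ws}$. Hence $\dot s>0$ for $s\le s_0$, where $s_0<0$ is sufficiently negative. Taking $s$ as the new time, we obtain
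$$z'=Z(z,\tilde{\mathbf d}(s)q),\qquad s\le s_0.\tag{3.1}$$
A solution of (3.1) starting at a time $s_1\le s_0$ is called *admissible* if $z(s_1)\in X$ and $|q|\le1$.

The next lemma holds for every sufficiently negative $s_0$, so we may decrease $s_0$ when needed. Its scaling argument is taken from [16, Section 4.5].

**Lemma 3.1.** *The barrier $\phi_i$ is ISSf if and only if there is $C$ such that all admissible solutions satisfy*
$$\phi_i(z(s))\ge-Ce^{\nu_is}.\tag{3.2}$$

*Proof.* For $|q|\le1$ the compact set $\{V\le e^{-s_0}\}$ is positively invariant. Outside it, solutions of (2.1) and (3.1) correspond to each other, and $\phi_i(x)=e^{-\nu_is}\phi_i(z)$. Thus (3.2) says that $\phi_i$ has a common lower bound on all solutions with $x(0)\in\Omega$ and $|q|\le1$. ISSf implies such a bound.

Conversely, let this bound be $-C$, let $|q|\le\Delta$, and put $\sigma=\max_j\Delta^{1/w_j}$. Then $\mathbf d(-\ln\sigma)x(\sigma^{-\mu}t)$ is a solution starting in $\Omega$ whose perturbation is bounded by one. Hence $\phi_i(x(t))\ge-C\sigma^{\nu_i}$. ∎

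### 3.2. Tools from ergodic theory

Let $\varphi_t$ be the flow of $Z(\cdot,0)$ on $S$. We use two known theorems.

**(E1)** [12, Theorems A.2 and A.3]. Let $T$ be a continuous self-map of a compact metric space. Let $F_N$ be upper semicontinuous functions with values in $[-\infty,\infty)$ such that $F_{N+M}\le F_N+F_M\circ T^N$. Then there is an ergodic invariant probability measure for which $F_N/N$ converges almost everywhere to $\lim_N\frac1N\max F_N$.

**(E2)** (Oseledets [13], see also [2]). Fix a $\varphi_1$-invariant probability measure on $S$. For almost every $\bar z$, the variational equation
$$\xi'=\mathcal A(s)\xi,\qquad \mathcal A(s)=\partial_xZ(\varphi_s\bar z,0)\in\mathbb R^{n\times n},\tag{3.3}$$
has a basis of solutions $\xi_k$, with dual basis $\psi_k$, such that for some numbers $\lambda_k$
$$s^{-1}\ln|\xi_k(s)|\to\lambda_k,\qquad s^{-1}\ln|\psi_k(s)|\to-\lambda_k\qquad\text{as } s\to-\infty .\tag{3.4}$$

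Let $\mathcal E_\lambda$ be the space of measurable functions on $(-\infty,0]$ with finite norm $\|h\|_\lambda=\operatorname{ess\,sup}e^{-\lambda s}|h(s)|$. The following estimate is standard in the Lyapunov–Perron method.

**Lemma 3.2.** *Let (3.4) hold. Put $c_k=-\infty$ if $\lambda_k<\lambda$ and $c_k=0$ otherwise. Then*
$$(\mathcal G_\lambda h)(s)=\sum_k\xi_k(s)\int_{c_k}^s\psi_k(r)^\top h(r)\,dr$$
*solves $\xi'=\mathcal A\xi+h$, and $\mathcal G_\lambda:\mathcal E_\lambda\to\mathcal E_{\lambda'}$ is bounded for every $\lambda'<\lambda$.*

*Proof.* The formula is variation of constants. For small $\epsilon>0$ the $k$-th integrand is at most $C_\epsilon\|h\|_\lambda e^{(\lambda-\lambda_k-\epsilon)r}$ in modulus. The number $\lambda-\lambda_k-\epsilon$ is positive if $c_k=-\infty$ and negative if $c_k=0$. In both cases the integral is $O(\|h\|_\lambda e^{(\lambda-\lambda_k-\epsilon)s})$. So the $k$-th term is $O(\|h\|_\lambda e^{(\lambda-2\epsilon)s})$. ∎

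## 4. ISSf on Homogeneous Cones

### 4.1. Contact orders and the transverse exponent

Let $z\in X$. For $j\in J(z)$, Euler's identity gives $\partial\phi_j(z)Gz=0$, and $\mathbb R^n=T_zS\oplus\mathbb R\,Gz$. So the active gradients remain independent on $T_zS$. The active barriers can therefore be completed to local coordinates on $S$, which we call *adapted*. In these coordinates $X$ is given by $\phi_j\ge0$, $j\in J(z)$. This has three consequences.

First, by compactness, the violation $\delta(z)=\max\{0,-\phi_1(z),\dots,-\phi_p(z)\}$ satisfies
$$c\operatorname{dist}(z,X)\le\delta(z)\le C\operatorname{dist}(z,X),\qquad z\in S.\tag{4.1}$$

Second, setting the coordinate $\phi_i$ of a point of $X$ to zero gives another point of $X$. At the new point $L_{Z(\cdot,0)}\phi_i\ge0$ by invariance. Hence $L_{Z(\cdot,0)}\phi_i\ge-C\phi_i$ on $X$, and
$$\phi_i(\varphi_tz)\ge e^{-Ct}\phi_i(z),\qquad z\in X,\ t\ge0.\tag{4.2}$$
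In particular, $J(\varphi_tz)\subset J(z)$.

Third, for $i\in J(\varphi_tz)$ the function $\phi_i\circ\varphi_t-e^{-Ct}\phi_i$ attains its minimum over $X$ at $z$. So, on $T_zS$,
$$\partial(\phi_i\circ\varphi_t)(z)=\sum_{j\in J(z)}\Phi_{ij}(t,z)\,\partial\phi_j(z),\qquad \Phi_{ij}\ge0,\quad\Phi_{ii}\ge e^{-Ct},\tag{4.3}$$
with unique coefficients. The chain rule gives $\Phi(t+r,z)=\Phi(t,\varphi_rz)\Phi(r,z)$.

Let $\|\Phi\|$ be the largest row sum, with $\|\Phi\|=0$ if there are no rows. In adapted coordinates the entries of $\Phi$ are partial derivatives, and the index sets can only grow in a limit. Thus $\|\Phi(t,z)\|$ is upper semicontinuous in $(t,z)$. In particular, it is bounded for bounded $t$.

**Definition 4.1.** The *transverse exponent* of the cone is
$$\kappa=\lim_{N\to\infty}\frac1N\ln\max_{z\in X}\|\Phi(N,z)\|\in[-\infty,\infty).$$
The *contact order* $\ell_i$ is the least integer $\ell\geq0$ such that $\phi_i,L_g\phi_i,\dots,L_g^\ell\phi_i$ have no common zero in $\Omega\setminus\{0\}$. If there is no such integer, then $\ell_i=\infty$.

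The limit exists by submultiplicativity. A smooth time change or a positive factor does not alter an order of vanishing. So $\ell_i$ is also the supremum, over $z\in X$, of the order of vanishing of $t\mapsto\phi_i(\varphi_tz)$ at $t=0$. If all $\ell_i$ are finite, then (4.2) gives $J(\varphi_1z)=\emptyset$ for all $z\in X$, and $\kappa=-\infty$.

### 4.2. Overshoot near the initial instant

For an admissible solution starting at $s_1$, write
$$t=s-s_1,\qquad\varepsilon=e^{ws_1}.$$
We shall use the estimate
$$\operatorname{dist}(z(s),X)\le Ce^{ws}\quad\text{for all admissible solutions.}\tag{4.4}$$

**Lemma 4.2.** *Let $\nu_i>w$ and $0<t_0\le1$. Let $\ell\ge0$ and $\rho\ge1$ be integers.*

1. *Suppose that (4.4) holds and that all admissible solutions satisfy*
$$\phi_i(z(s))\ge ct^\ell-C\varepsilon t^\rho-Ce^{\nu_is_1},\qquad0\le t\le t_0.\tag{4.5}$$
*If $(\nu_i-w)\ell\le\nu_i\rho$, then $\phi_i$ is ISSf.*

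2. *Suppose that for every sufficiently negative $s_1$ some admissible solution satisfies*
$$\phi_i(z(s))\le Ct^\ell-c\,\varepsilon t^\rho,\qquad0\le t\le t_0.\tag{4.6}$$
*If $(\nu_i-w)\ell>\nu_i\rho$, then $\phi_i$ is not ISSf.*

*Proof.* 1) Let $t\le t_0$. If $\ell\le\rho$, then $ct^\ell-C\varepsilon t^\rho\ge0$ for small $\varepsilon$. If $\ell>\rho$, this expression is at least $-C\varepsilon^{\ell/(\ell-\rho)}$, and the hypothesis says that $w\ell/(\ell-\rho)\ge\nu_i$. In both cases (3.2) holds.

Now let $t>t_0$. Taking $q=0$ and $s_1\to-\infty$ in (4.5) shows that $\phi_i\ge ct_0^\ell$ on $\varphi_{t_0}(X)$. By (4.4) at time $s-t_0$ and Grönwall's inequality, $z(s)$ lies within $Ce^{ws}$ of this set. After decreasing $s_0$ we get $\phi_i(z(s))>0$.

2) Here $\ell>\rho$. At the time given by $t^{\ell-\rho}=c\varepsilon/(2C)$, the right side of (4.6) is a negative constant times $\varepsilon^{\ell/(\ell-\rho)}$. Since $w\ell/(\ell-\rho)<\nu_i$, inequality (3.2) fails as $s_1\to-\infty$. ∎

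### 4.3. Overshoot along the boundary

A trajectory may also stay close to the boundary for a long time and accumulate the effect of the perturbation. The next two lemmas show that this is governed by $\kappa$.

**Lemma 4.3.** *If $\kappa<w$, then (4.4) holds.*

*Proof.* Choose an integer $T$ with $\|\Phi(T,\cdot)\|\le\frac14e^{wT}$ on $X$. We claim that, for some $\delta_0>0$,
$$\delta(\varphi_Tz)\le\tfrac12e^{wT}\delta(z)\quad\text{whenever } z\in S,\ \delta(z)\le\delta_0.$$
Otherwise there are counterexamples $z_k\to\bar z\in X$ with $\delta_k=\delta(z_k)>0$. In coordinates adapted at $\bar z$, replace the negative barrier coordinates of $z_k$ by zero. This changes each of them by at most $\delta_k$ and gives a point $\bar z_k\in X$. For $i\in J(\varphi_T\bar z)$, formula (4.3) yields
$$\phi_i(\varphi_Tz_k)\ge\phi_i(\varphi_T\bar z_k)-\big(\|\Phi(T,\bar z)\|+o(1)\big)\delta_k\ge-\big(\tfrac14e^{wT}+o(1)\big)\delta_k .$$
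The other barriers are positive at $\varphi_Tz_k$ for large $k$. This contradiction proves the claim.

By Grönwall's inequality, an admissible solution satisfies $|z(s+t)-\varphi_tz(s)|\le Ce^{ws}$ for $0\le t\le T$. Hence there is $C_1$ such that
$$\delta(z(s+T))\le\tfrac12e^{wT}\delta(z(s))+C_1e^{w(s+T)}\quad\text{if }\delta(z(s))\le\delta_0.$$
Take $s_0$ with $2C_1e^{ws_0}\le\delta_0$. Induction gives $\delta(z(s))\le2C_1e^{ws}$ at $s=s_1,s_1+T,\dots$. The estimate at intermediate times follows from (4.1), the same Grönwall bound, the invariance of $X$ and the Lipschitz continuity of $\varphi_t$. ∎

**Lemma 4.4.** *If Assumption 3 holds and $\kappa\ge w$, then the system is not ISSf on $\Omega$.*

*Proof.* We construct admissible solutions whose violation is bounded away from zero at arbitrarily negative times $s$.

*Step 1: a boundary trajectory.* Apply (E1) to $\varphi_1:X\to X$ and $F_N=\ln\|\Phi(N,\cdot)\|$. We obtain an ergodic measure for which $\frac1N\ln\|\Phi(N,z)\|\to\kappa$ almost everywhere. Since $\varphi_1$ is invertible on $S$, almost every point has its whole orbit in $X$. By ergodicity and the inclusion $J(\varphi_tz)\subset J(z)$, the active set equals a fixed set $J$ along almost every orbit. This set is nonempty because $\kappa>-\infty$.

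Put
$$y_k(z)=e^{-\kappa k}\Phi(k,\varphi_{-k}z)\mathbf 1,\qquad y(z)=\sum_{k\ge0}y_k(z).$$
We show that $|y|_\infty=\infty$ almost everywhere, by an argument in the spirit of Datko [6]. We have
$$y(\varphi_1z)=\mathbf 1+e^{-\kappa}\Phi(1,z)y(z).$$
If $y$ is finite on a set of positive measure, then it is finite almost everywhere by ergodicity. In that case
$$e^{-\kappa}\Phi(1,z)y(z)\le\big(1-|y(\varphi_1z)|_\infty^{-1}\big)\,y(\varphi_1z).$$
Iterating and using $y\ge\mathbf 1$, we obtain
$$e^{-\kappa N}\|\Phi(N,z)\|\le|y(\varphi_Nz)|_\infty\exp\Big(-\sum_{k=1}^N|y(\varphi_kz)|_\infty^{-1}\Big).$$
The sum grows linearly by Birkhoff's theorem. The first factor is bounded along a subsequence by Poincaré recurrence. This contradicts $\frac1N\ln\|\Phi(N,z)\|\to\kappa$.

Fix an orbit $\bar z(s)=\varphi_s\bar z$ in $X$ that has active set $J$, satisfies $|y(\bar z)|_\infty=\infty$ and (3.4), and is recurrent under $\varphi_{-1}$. From now on $y_k=y_k(\bar z)$. Constants may depend on this orbit, but not on $N$.

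*Step 2: a large linear response.* Assumption 3 and a partition of unity give a continuous map $b:X\to Q$ with $|b|\le1$ and $\partial\phi_j(z)\partial_qf(z,0)b(z)\ge c$ for $j\in J(z)$. Write $\phi_J=(\phi_j)_{j\in J}$ and
$$L(s)=\partial\phi_J(\bar z(s)),\qquad E(s)=\partial_qZ(\bar z(s),0)\,b(\bar z(s)).$$
The vector $E(s)$ is tangent to $S$. Since $\phi_J$ vanishes along the orbit, $L(s)g(\bar z(s))=0$. Therefore $c\mathbf 1\le L(s)E(s)\le C\mathbf 1$.

For an integer $N\geq1$ and a constant $\vartheta\in(0,1)$, define
$$\theta(s)=\begin{cases}0,&s<-N-1,\\ \vartheta e^{\kappa s},&-N-1\le s<-N,\\ -e^{\kappa s},&-N\le s\le0.\end{cases}$$
Let $\xi^*$ be the solution of $\xi'=\mathcal A\xi+\theta E$ that vanishes for $s\le-N-1$. By (4.3),
$$a(s):=L(s)\xi^*(s)=\int_{-\infty}^s\theta(r)\,\Phi(s-r,\bar z(r))L(r)E(r)\,dr.$$
For $0\le k<N$, the interval $[-k-1,-k]$ contributes to $a(0)$ a vector between $-Cy_k$ and $-cy_k$. The interval $[-N-1,-N]$ contributes a vector between $0$ and $C\vartheta y_{N-1}$. Fix $\vartheta$ so small that the latter cancels at most half of the contribution with $k=N-1$. With $\Lambda_N=|a(0)|_\infty$ we then have
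$$a(0)\le0,\qquad\Lambda_N\to\infty,\qquad\Lambda_N=e^{o(N)},\qquad a(-N)\ge ce^{-\kappa N}\mathbf 1.\tag{4.7}$$
The second relation follows from Step 1, the third from the definition of $\kappa$, and the fourth from (4.3).

*Step 3: control of the tangential part.* The solution $\xi^*$ may be much larger than $a$, so we modify it. Put $\alpha=3\kappa/4$ and $\xi^0=\mathcal G_\kappa(\theta E)$. Lemma 3.2 gives $\|\xi^0\|_\alpha\le C$, and
$$\xi^*-\xi^0\in\mathcal H:=\operatorname{span}\{\xi_k:\lambda_k\ge\kappa\}\subset\mathcal E_\alpha .$$
Elements of $\mathcal H$ are tangent to $S$. Indeed, they tend to zero as $s\to-\infty$, and $\partial V(\bar z(s))\xi(s)$ is constant on solutions of (3.3).

On the finite-dimensional space $\mathcal H$, the map $\xi\mapsto L(0)\xi(0)$ has a bounded right inverse defined on its range. So there is $\xi^1\in\mathcal H$ with
$$L(0)\xi^1(0)=a(0)-L(0)\xi^0(0),\qquad\|\xi^1\|_\alpha\le C(1+\Lambda_N).$$
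Put $\xi=\xi^0+\xi^1$. Then $\xi-\xi^*\in\mathcal H$, and its value at $s=0$ is annihilated by $L(0)$. Along the orbit the matrices $\Phi$ are square, and they have full row rank by (4.3). Hence $L(s)(\xi(s)-\xi^*(s))=0$ for all $s\le 0$. For large $N$ we have obtained
$$\xi'=\mathcal A\xi+\theta E,\qquad L\xi=a,\qquad\|\xi\|_\alpha\le C\Lambda_N .$$

*Step 4: a nonlinear solution.* Let $\varepsilon_0>0$ be small and put
$$\eta=\varepsilon_0/\Lambda_N,\qquad\tilde q(s)=\eta\,\theta(s)\,b(\bar z(s)).$$
Then $\|\eta\xi\|_\alpha+\|\tilde q\|_\alpha\le C\varepsilon_0$. For small $h$, the remainder
$$R(s,h)=Z(\bar z(s)+h,\tilde q(s))-Z(\bar z(s),0)-\mathcal A(s)h-\eta\theta(s)E(s)$$
satisfies $|R|\le C(|h|+|\tilde q|)^2$ and $|\partial_hR|\le C(|h|+|\tilde q|)$.

Put $\beta=5\kappa/4$, so that $\kappa<\beta<2\alpha$. By Lemma 3.2, the map $\zeta\mapsto\mathcal G_{2\alpha}R(\cdot,\eta\xi+\zeta)$ sends the ball $\|\zeta\|_\beta\le\varepsilon_0$ into the ball $\|\zeta\|_\beta\le C\varepsilon_0^2$, with Lipschitz constant $C\varepsilon_0$. It has a fixed point $\zeta$ if $\varepsilon_0$ is small enough, independently of $N$.

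The function $z=\bar z+\eta\xi+\zeta$ solves $z'=Z(z,\tilde q)$. It lies on $S$, because $V(z(s))$ is constant and tends to one as $s\to-\infty$. Moreover,
$$\phi_J(z(s))=\eta\,a(s)+O(\varepsilon_0^2e^{\beta s}).$$
By (4.7), for a fixed small $\varepsilon_0$ we have $\delta(z(0))\ge\varepsilon_0/2$. Since $\beta>\kappa$, we also have $\phi_J(z(-N))>0$ for large $N$. Choose $N\to\infty$ along a sequence with $\bar z(-N)\to\bar z(0)$. Then the other barriers are positive at $z(-N)$ as well, so $z(-N)\in X$.

Finally, put $\sigma=w^{-1}\ln\eta$, which tends to $-\infty$. For $s\le\sigma$ we have $\tilde q(s-\sigma)\in Q$ and
$$|\tilde q(s-\sigma)|\le\eta e^{\kappa(s-\sigma)}\le e^{ws}.$$
So $s\mapsto z(s-\sigma)$ is admissible on $[\sigma-N,\sigma]$. Its violation at time $\sigma$ is at least $\varepsilon_0/2$. Hence (3.2) cannot hold for all barriers. ∎

### 4.4. The ISSf criterion

**Theorem 4.5.** *Under Assumptions 1 and 2, the system (2.1) is ISSf on $\Omega$ if*
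$$\kappa<w\qquad\text{and}\qquad \ell_i\le\frac{\nu_i}{\nu_i-w}\ \text{ for every } i\text{ with }\nu_i>w.\tag{4.8}$$
*If Assumption 3 also holds, then (4.8) is necessary.*

*Proof. Sufficiency.* Lemma 4.3 gives (4.4), which implies (3.2) when $\nu_i\le w$. Let $\nu_i>w$, so that $\ell=\ell_i$ is finite.

By compactness, the Taylor polynomial of degree $\ell$ of $r\mapsto\phi_i(\varphi_rz)$ has a coefficient of modulus at least $c$, uniformly in $z\in X$. All norms on polynomials of degree at most $\ell$ are equivalent. After rescaling, this shows that the maximum modulus of the Taylor polynomial on $[0,t]$ is at least $ct^\ell$ for $t\le1$.

The Taylor remainder is $O(t^{\ell+1})$ and the function is nonnegative. Hence $\max_{0\le r\le t}\phi_i(\varphi_rz)\ge ct^\ell$ for all $t\le t_0$, where $t_0$ is small. By (4.2), $\phi_i(\varphi_tz)\ge ct^\ell$.

Grönwall's inequality gives $|z(s)-\varphi_tz(s_1)|\le C\varepsilon t$. So (4.5) holds with $\rho=1$, and Lemma 4.2 applies.

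*Necessity.* Lemma 4.4 gives $\kappa<w$. Suppose that the second condition fails for some $i$. Choose a finite $\ell\le\ell_i$ with $(\nu_i-w)\ell>\nu_i$, and a point $\bar z\in X$ with $\phi_i(\varphi_t\bar z)=O(t^\ell)$. Since $\ell\ge2$, we have $\phi_i(\bar z)=L_g\phi_i(\bar z)=0$.

Take $b$ from Assumption 3 at $\bar z$, with $|b|\le1$. Then $\partial\phi_i(\bar z)\partial_qZ(\bar z,0)b>0$. The admissible solution with $z(s_1)=\bar z$ and $q\equiv-b$ satisfies
$$z(s)-\varphi_t\bar z=-\varepsilon t\,\big(\partial_qZ(\bar z,0)b+O(t+\varepsilon)\big).$$
This gives (4.6) with $\rho=1$ and a small $t_0$. By Lemma 4.2, $\phi_i$ is not ISSf. ∎

**Corollary 4.6.** *Consider $\dot x=g(x)+q$, where $g(\lambda x)=\lambda^{1+\mu}g(x)$ for $\lambda>0$, $\mu>-1$, and all barriers have degree one. Let Assumptions 1 and 2 hold with $G=I$.*

- *For $\mu<0$, the system is ISSf on $\Omega$ if and only if $|\mu|\ell_i\le1$ for all $i$.*
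- *For $\mu\ge0$, it is ISSf on $\Omega$ if and only if $\kappa<1+\mu$.*

*Proof.* Here $w=1+\mu$ and $Q=\mathbb R^n$, so Assumption 3 follows from the independence of the active gradients. For $\mu<0$, the inequalities on $\ell_i$ imply $\kappa=-\infty$. For $\mu\geq 0$, no barrier has $\nu_i>w$. ∎

**Remark 4.7.** Smoothness at the boundary cannot be dropped. The system $\dot x_i=-|x_i|^{1+\mu}\operatorname{sign}x_i+q_i$ with $-1<\mu<0$ leaves every face of the orthant invariant when $q=0$. It is nevertheless ISSf on the orthant, because $x_i(t)\ge-\|q\|_{L^\infty}^{1/(1+\mu)}$.

## 5. Admissible Degrees of the Nonovershooting Stabilizer

We recall the design of [16, Theorem 5.1]. Let the pair $(A,B)$ be controllable and let $-1<\mu<0$. Choose $K_0$ and $G_0$ such that
$$A_0G_0=(G_0+I)A_0,\qquad G_0B=0,\qquad\text{where } A_0=A+BK_0.$$
Put $G=I+\mu G_0$ and $F=A+BK$. Suppose that
$$PF+F^\top P\prec0,\qquad PG+G^\top P\succ0,\qquad P\succ0.\tag{5.1}$$
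The canonical homogeneous norm is defined by $\|0\|_{\mathbf d}=0$ and, for $x\ne0$, by the condition that $z=\mathbf d(-\ln\|x\|_{\mathbf d})x$ satisfies $z^\top Pz=1$. It is smooth away from the origin. The stabilizer is
$$u(x)=K_0x+u_h(x),\qquad u_h(x)=\|x\|_{\mathbf d}^{1+\mu}(K-K_0)\,\mathbf d(-\ln\|x\|_{\mathbf d})x .$$
With measurement noise $q_1$ and additive perturbation $q_2$, the closed loop is
$$\dot x=Ax+Bu(x+q_1)+q_2.\tag{5.2}$$

Let $H$ be an invertible matrix with rows $h_i^\top$. The *relative degree* $\rho_i$ is the least $\rho\geq1$ with $h_i^\top A^{\rho-1}B\ne0$. We use the barriers
$$\phi_i(x)=\|x\|_{\mathbf d}^{\nu_i}\,h_i^\top\mathbf d(-\ln\|x\|_{\mathbf d})x,\qquad1\le\nu_i\le1+(\rho_i-1)|\mu|.\tag{5.3}$$
The resulting cone $\Omega_{\rm lin}$ does not depend on the numbers $\nu_i$. The choice $\nu_i=1$ gives the barriers of [16]. If $h_i$ is a left eigenvector of $G$, the largest allowed $\nu_i$ is its eigenvalue and gives the linear constraint $\phi_i(x)=h_i^\top x$.

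Let $\Gamma\subset(0,\infty)$ be the compact range of $-z^\top PFz/(z^\top PGz)$ over $z\ne0$. Put
$$M(\gamma)=H(F+\mu\gamma G_0)H^{-1}.$$

**Assumption 4.** Each off-diagonal entry of $M(\gamma)$ is either zero for all $\gamma\in\mathbb R$ or positive for all $\gamma\in\Gamma$.

This holds for every $\mu\in(-1,0)$ if $HFH^{-1}$ and $-HG_0H^{-1}$ are Metzler. The design in [16] requires $HFH^{-1}$ and $H(\tau F-G_0)H^{-1}$ to be Metzler for some $\tau>0$. In that case Assumption 4 holds whenever $|\mu|\tau\max\Gamma<1$, since $M(\gamma)$ is then a positive combination of these two matrices for $\gamma\in\Gamma$. For fixed $P$, this covers all $\mu$ close to zero.

Form the directed graph on $\{1,\dots,n\}$ with an edge $j\to i$ whenever $i\ne j$ and $M_{ij}$ is positive on $\Gamma$. Let $\ell_{ij}$ be the length of a shortest path from $j$ to $i$. We set $\ell_{ii}=0$, and $\ell_{ij}=\infty$ if there is no path.

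**Theorem 5.1.** *Let $-1<\mu<0$, and let (5.1) and Assumption 4 hold. Then the contact orders of the barriers (5.3) are $\ell_i=\max_j\ell_{ij}$. The system (5.2) is ISSf on $\Omega_{\rm lin}$ if and only if*
$$(\nu_i-1-\mu)\,\ell_i\le\nu_i\rho_i,\qquad i=1,\dots,n.\tag{5.4}$$
*For barriers of degree one this reads*
$$|\mu|\,\ell_i\le\rho_i,\qquad i=1,\dots,n.$$
*If the graph is strongly connected, each barrier is ISSf exactly when its own inequality holds. If the $i$-th inequality fails, then $\phi_i$ has no lower bound over solutions starting in $\Omega_{\rm lin}$, even for $q_1=0$ and a suitable constant $q_2\in\operatorname{Im}B$.*

*Proof. Step 1: the equation on the sphere.* Induction gives $G_0A_0^kB=-kA_0^kB$. By controllability, $\mathbb R^n$ is the direct sum of the spaces $\operatorname{Im}A_0^kB$, and $G$ acts on the $k$-th one as multiplication by $1+k|\mu|$. Also $A_0\mathbf d(s)=e^{\mu s}\mathbf d(s)A_0$.

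Rename $q_2+BK_0q_1$ as $q_2$. This invertible linear change does not affect ISSf. The system becomes
$$\dot x=A_0x+Bu_h(x+q_1)+q_2.$$
It satisfies Assumption 1 with $\tilde{\mathbf d}(s)=\operatorname{diag}(\mathbf d(s),e^{\mu s}\mathbf d(s))$ and $w=1+\mu$.

Take $V=\|\cdot\|_{\mathbf d}$. On $S$ we have $g(z)=Fz$, $\partial V(z)=z^\top P/(z^\top PGz)$ and $\phi_i(z)=h_i^\top z$. So $\gamma(z,0)\in\Gamma$, and $V$ is a Lyapunov function. Since $u_h$ is smooth near $S$, every admissible solution satisfies
$$z'=\Big(\frac F{\gamma(s)}+G\Big)z+\frac1{\gamma(s)}\sum_{k=0}^{n-1}A_0^kBv_k(s),\qquad|v_k(s)|\le Ce^{(w+k|\mu|)s}.\tag{5.5}$$
Here $\gamma(s)=\gamma(z(s),\tilde{\mathbf d}(s)q(s))$, and the effect of the noise is included in $v_0$.

After decreasing $s_0$, the measurable function $\gamma(s)$ stays so close to $\Gamma$ that the entries of $M(\gamma(s))$ on edges are at least $c$. We regard (5.5) as a linear equation, with transition matrix $\Pi(s,r)$. All estimates below are uniform over such functions $\gamma(\cdot)$.

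In the coordinates $Hz$, the matrix of (5.5) is $M(\gamma)/\gamma+I$, which is Metzler. So the cone is invariant for $q=0$. The active gradients are independent, because the corresponding $h_j$ are independent and annihilate $z$, while $\mathbb R^n=T_zS\oplus\mathbb Rz$. Thus Assumption 2 holds.

*Step 2: the free response.* Expand $H\Pi(s,s_1)H^{-1}$ in its Peano–Baker series, as in the familiar short-time expansion for Markov chains. In the entry $(i,j)$, all terms of order less than $\ell_{ij}$ vanish. The term of order $\ell_{ij}$ is an iterated integral of a sum, over shortest paths, of products of positive entries. Hence, for $t\le t_0$ with $t_0$ small,
$$ct^{\ell_{ij}}\le\big(H\Pi(s,s_1)H^{-1}\big)_{ij}\le Ct^{\ell_{ij}}.\tag{5.6}$$
The entry is zero if $\ell_{ij}=\infty$. Taking $q=0$ gives $\ell_i=\max_j\ell_{ij}$.

*Step 3: the forced response.* Let $\mathcal B_k=\operatorname{Im}[B,\dots,A^{k-1}B]$ and $\mathcal B_0=\{0\}$. These spaces do not change when $A$ is replaced by $A_0$, so they are $G$-invariant. For $k\geq1$ and $y\in\mathcal B_k$,
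$$(F/\gamma+G)y-Ay/\gamma\in\mathcal B_k.$$
Write $\rho=\rho_i$. Since $h_i$ annihilates $\mathcal B_{\rho-1}$, the Peano–Baker series gives, for $0\le s-r\le t_0$,
$$h_i^\top\Pi(s,r)A_0^kB=O\big((s-r)^{\max\{\rho-1-k,\,0\}}\big),\tag{5.7}$$
$$h_i^\top\Pi(s,r)B=\omega(s,r)\,h_i^\top A^{\rho-1}B+O\big((s-r)^\rho\big),\tag{5.8}$$
where
$$\omega(s,r)=\frac1{(\rho-1)!}\Big(\int_r^s\frac{d\sigma}{\gamma(\sigma)}\Big)^{\rho-1}\ge c(s-r)^{\rho-1}.$$

*Step 4: sufficiency.* Let the graph be strongly connected, which (5.4) implies. Then $\kappa=-\infty$, and (4.4) holds by Lemma 4.3. Since $Hz(s_1)\ge0$ and $\max_jh_j^\top z(s_1)\ge c$, the free part of $h_i^\top z(s)$ is at least $ct^{\ell_i}$ by (5.6).

Put $\theta=e^{|\mu|s_1}$. By (5.5) and (5.7), the modulus of the forced part is at most
$$C\varepsilon\sum_{k=0}^{\rho}\theta^kt^{\rho-k}\le C\varepsilon\,(t^\rho+\theta^\rho).$$
By (5.3), $\varepsilon\theta^\rho=e^{(1+(\rho-1)|\mu|)s_1}\le e^{\nu_is_1}$. This proves (4.5). By Lemma 4.2, the $i$-th inequality in (5.4) implies that $\phi_i$ is ISSf.

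*Step 5: necessity.* Let the $i$-th inequality fail. Choose a finite $\ell\le\ell_i$ with $(\nu_i-w)\ell>\nu_i\rho$, and an index $j$ with $\ell_{ij}=\ell_i$. Let $z(s_1)\in S$ be a positive multiple of $H^{-1}e_j$, and take
$$q_1=0,\qquad q_2=-cB\,(h_i^\top A^{\rho-1}B)^\top,$$
with $c$ so small that $|q|\le1$. In (5.5) we then have $v_0=-ce^{ws}(h_i^\top A^{\rho-1}B)^\top$ and $v_k=0$ for $k\ge1$.

By (5.6), the free part of $h_i^\top z(s)$ is at most $Ct^\ell$. By (5.8), the forced part is at most $-c\varepsilon t^\rho$ if $t_0$ is small. This is (4.6), and Lemma 4.2 completes the proof. ∎

The proof also gives the size of the failure. Suppose that the graph is strongly connected and the $i$-th inequality fails. By the estimates in Lemma 4.2, the worst value of $-\phi_i$ over solutions with $x(0)\in\Omega_{\rm lin}$, $\|x(0)\|_{\mathbf d}=R$ and $|q|\le1$ has exact order
$$R^{\,\nu_i-(1+\mu)\ell_i/(\ell_i-\rho_i)}\qquad\text{as }R\to\infty.\tag{5.9}$$

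**Corollary 5.2.** *Under the conditions of Theorem 5.1, let the plant have a single input and $n\ge2$. Then (5.2) is ISSf on $\Omega_{\rm lin}$ whenever $|\mu|\le1/(n-1)$. For the integrator chain design of [15], taken with degree $\mu\in(-1,0)$, this bound is also necessary.*

*Proof.* Suppose that the graph is not strongly connected. Then the vertices reachable from some vertex span a proper nonzero coordinate subspace that is invariant under $M(\gamma)$ for all $\gamma\in\mathbb R$. So $F$ and $G_0$ have a common proper nonzero invariant subspace $W$.

The eigenvalues of $G_0$ are simple, so $W$ is spanned by some of the vectors $A_0^kB$. Controllability of $(F,B)$ excludes $B\in W$. Hence $W\subset\operatorname{Im}A_0$. For $x\in W$ we get $Fx-A_0x\in\operatorname{Im}B\cap\operatorname{Im}A_0=\{0\}$. So $F$ coincides on $W$ with the nilpotent matrix $A_0$, which contradicts (5.1).

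Therefore $\ell_i\le n-1$. Since $\nu_i-1-\mu\le\rho_i|\mu|$ and $\nu_i\ge1$, the bound on $|\mu|$ implies (5.4).

For the chain $\dot x_i=x_{i+1}$, $\dot x_n=u$, the design of [15] has, up to the sign of $H$,
$$h_i^\top=e_1^\top(A+\lambda I)^{i-1},\qquad K=-e_1^\top(A+\lambda I)^n,\qquad-G_0=\operatorname{diag}(n-1,\dots,0),$$
with $\lambda>0$. With the convention $h_0=h_{n+1}=0$,
$$h_i^\top F=-\lambda h_i^\top+h_{i+1}^\top,\qquad-h_i^\top G_0=(n-i)h_i^\top+\lambda(i-1)h_{i-1}^\top .$$
The graph is a path with edges in both directions. Thus $\ell_n=n-1$ and $\rho_n=\nu_n=1$, so (5.4) requires $|\mu|(n-1)\le1$. ∎

In this chain $\ell_1=n-1<\rho_1$. So the output constraint $x_1\ge0$ is ISSf for every $\mu\in(-1,0)$, and only auxiliary barriers can fail. In Section 6.2 a physical constraint fails.

**Corollary 5.3.** *Under the conditions of Theorem 5.1, suppose that some vector $v$ satisfies $HBv\ge0$ and $h_i^\top A^{\rho_i-1}Bv\ne0$ for all $i$. Then, for all sufficiently small $\epsilon>0$, the gain $K+\epsilon v\mathbf 1^\top H$ makes (5.2) ISSf on the same cone and with the same degree $\mu$.*

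*Proof.* The strict inequalities (5.1) persist with the same $P$, so the cone is unchanged. The matrix $M(\gamma)$ increases by $\epsilon HBv\mathbf 1^\top\ge0$, and $\Gamma$ depends continuously on $\epsilon$. So Assumption 4 persists and no edge is lost.

Each vertex in the support of $HBv$ is now reached from every vertex in at most one step. Moreover,
$$e_i^\top M(0)^{\rho_i-1}HBv=h_i^\top A^{\rho_i-1}Bv\ne0,$$
so a path of length at most $\rho_i-1$ leads from this support to $i$. Hence $\ell_i\le\rho_i$, which implies (5.4). ∎

For the integrator chain above one can take $v=1$.

## 6. Examples

### 6.1. Failure for every degree in $(-1,0)$

Let $A=K_0=G_0=0$ and $B=H=P=-K=I_2$. With $q_1=0$ the closed loop is
$$\dot x=-|x|^\mu x+q_2,$$
and the cone is the positive quadrant. The graph has no edges, so the system is not ISSf for any $\mu\in(-1,0)$.

This can be seen directly. Take $x(0)=(0,R)^\top$ and $q_2=(-1,0)^\top$. On a fixed interval $[0,T]$ we have $|x_1|\le T$, and $|x|\ge R/2$ for large $R$. Hence $x_1(T)\to-T$ as $R\to\infty$, and $T$ is arbitrary.

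Here $M=-I_2$, so the hypotheses of the last corollary of [16, Section 5] hold, and that corollary asserts ISSf. The gap lies in the algebraic test of [16, Section 4.5], which perturbs a strict inequality on an unbounded set. The margin in that inequality can be of order $\|x\|_{\mathbf d}^{-1}$, while the additive perturbation has the larger order $\|x\|_{\mathbf d}^{-1-\mu}$.

### 6.2. The numerical example of [16]

In that example
$$A=\begin{pmatrix}3&0&1\\0&-1&1\\-2&0&0\end{pmatrix},\qquad B=\begin{pmatrix}1&-1\\0&1\\0&1\end{pmatrix},\qquad H=\begin{pmatrix}1&0&1\\0&1&-1\\0&0&-1\end{pmatrix},$$
$$HFH^{-1}=\begin{pmatrix}-3.7536&0&0.1857\\2&-1&2\\0.2585&0&-3.5271\end{pmatrix},\qquad-HG_0H^{-1}=\begin{pmatrix}0&0&0\\0&1&0\\0&0.5&0\end{pmatrix}.$$
The last two matrices are Metzler, so Assumption 4 holds. The only missing edge is $2\to1$. Therefore
$$(\ell_1,\ell_2,\ell_3)=(2,1,1),\qquad(\rho_1,\rho_2,\rho_3)=(1,2,1).$$
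Take $\nu_i=1$. For $\mu\in(-1,0)$ and any $P$ satisfying (5.1), the closed loop is ISSf *if and only if $\mu\ge-1/2$*.

The simulations in [16] use $\mu=-3/4$. By (5.9), bounded perturbations can then violate the physical constraint $x_1+x_3\ge0$ by an amount of order $\|x(0)\|_{\mathbf d}^{1/2}$. Corollary 5.3 removes this defect with $v=(1,-1)^\top$, since $HBv=(1,0,1)^\top$ and $h_2^\top ABv=4$.

The example also shows that the sufficient condition of [16] is not necessary. That condition asks for a robustly invariant set $\{\phi_i\ge-r_i,\ i=1,2,3\}$ with $r_i\ge0$. Let $q_1=0$. At the point where $(\phi_1,\phi_2,\phi_3)=(-r_1,R,-r_3)$,
$$\dot\phi_1=\|x\|_{\mathbf d}^{\mu}\,(3.7536\,r_1-0.1857\,r_3)+h_1^\top q_2 .$$
This is negative if $h_1^\top q_2<0$ and $R$ is large. So no such set exists, although the system is ISSf for $-1/2\le\mu<0$.

### 6.3. The role of the transverse exponent

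Let $\Omega=\{x_2\ge0\}\subset\mathbb R^2$ and $\mu>-1$. Let the unperturbed system be given in polar coordinates by
$$\dot r=-r^{1+\mu},\qquad\dot\theta=a\,r^\mu\sin\theta\cos\theta .$$
It is globally asymptotically stable and leaves $\Omega$ invariant for every $a\in\mathbb R$. With $V=r$ we get $\theta'=a\sin\theta\cos\theta$, so $\kappa=a$ and $\ell_1=\infty$. By Corollary 4.6, the additively perturbed system is ISSf if and only if $\mu\ge0$ and $a<1+\mu$.

## 7. Conclusions

For homogeneous systems, stability and invariance of a cone do not imply ISSf. Under Assumptions 1–3, the additional requirement is exactly (4.8), which bounds the transverse exponent and the contact orders. For the stabilizer of [16] under Assumption 4, the contact orders are graph distances, and the admissible degrees follow from these distances and the relative degrees of the constraints. The results do not cover feedbacks that are nonsmooth on the boundary of the cone or the discontinuous case $\mu=-1$. For general systems without transversality, only sufficiency is proved.
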